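\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\E{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\KL{\mathrm{KL}}
\newcommand\cN{\mathcal{N}}
\newcommand\cS{\mathcal{S}}
\newcommand\cK{\mathcal{K}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\av[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Adaptively Optimised Importance Samplers\\ Need Exponentially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adam and AdaGrad have been proposed as stable optimisers for adapting the proposal of an importance sampler, a scheme known as AdaOAIS. We determine what they do to the log-scales of a Gaussian proposal in dimension $d$, without assuming bounded gradients. While the weights are degenerate, both follow a sign walk whose drift does not depend on the target and always shrinks the proposal. We deduce that AdaOAIS needs $e^{\Omega(d)}$ target evaluations, for every bounded non-increasing learning-rate schedule, on a broad class of targets that includes members of the proposal family. Unregularised Adam with a constant learning rate moves far from the target even when it starts there. The obstruction is algorithmic. For suitable perturbations of a Gaussian target, a self-normalised step built from the same weights approaches the optimal $\chi^2$-divergence from any start, at polynomial cost and with a dimension-free batch size.
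\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{mportance} sampling with a fixed proposal usually requires a sample size exponential in the dimension, because one particle carries nearly all the weight \cite{BBL,CD}. Adaptive importance sampling tries to avoid this cost by learning the proposal \cite{Bugallo}. Optimised adaptive importance samplers (OAIS) learn it by minimising the $\chi^2$-divergence with stochastic gradients \cite{RB,AM,A}. Perello and Akyildiz \cite{PA} observed that plain stochastic gradient descent is unstable for this task. They replaced it by Adam \cite{KB} or AdaGrad \cite{DHS}, and found the resulting AdaOAIS stable in one and two dimensions. Their rates, derived from \cite{Defossez}, assume almost surely bounded gradient estimates, which fails even for Gaussian targets. This leaves open whether adaptive optimisers can repair a poor proposal when the weights are degenerate.

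The closest negative result is due to Geffner and Domke \cite{GD}, who showed that unbiased $\alpha$-divergence gradient estimators can have exponentially small signal-to-noise ratio. That result concerns the estimator, and gives no lower bound for an optimiser that normalises it. Their experiments in \cite{GD2} link weight collapse to biased solutions. On the optimisation side, Adam is known to resemble sign descent \cite{BH}, which skewed noise can mislead \cite{Karimireddy}, and to fail on constructed convex problems \cite{Reddi}. Dereich et al.\ \cite{Dereich} proved that asymmetric noise displaces the limit of Adam. Under their boundedness and strong convexity assumptions, the displacement is at most of order $1/N$ for batch size $N$. The effect found here also comes from asymmetry, but it persists for exponentially large batches and affects AdaGrad too.\\

\noindent\textbf{Contribution.} We describe the trajectory of the scales under Adam and AdaGrad when the weights are degenerate, for an arbitrary target (Theorem~\ref{thm:path}). The description includes momentum, bias correction and regularisation. We then show that this trajectory keeps the weights degenerate, which gives our main result, an exponential lower bound for AdaOAIS (Theorem~\ref{thm:fail}). To our knowledge it is the first lower bound on the iterates of these samplers. As a complement, we prove a polynomial guarantee for the relaxed moment-matching update of Guilmeau, Chouzenoux and Elvira \cite{GCE} with squared weights (Theorem~\ref{thm:fix}). Their stochastic analysis gives stationarity, with rates for the inclusive Kullback--Leibler divergence. Polynomial sample sizes were also obtained in \cite{BSS} for cross-entropy schemes, for events whose probability stays bounded away from zero.\\

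\noindent\textbf{Notation.} The target density on $\R^d$ is $\pi=\Pi/Z$, with $\Pi>0$ known and $Z$ unknown. Functions, products and quotients of vectors are taken entrywise. We write $\av{v}=d^{-1}\sum_jv_j$ and $\log^+=\max(\log,0)$. The symbols $\E_k$ and $\Pb_k$ condition on everything before iteration $k$. The constants $C$ and $c$ may change from line to line.

\section{Technical Background}
Let $q_\theta$ be a proposal and $W_\theta=\Pi/q_\theta$. Given $N$ independent draws $x^{(i)}\sim q_\theta$, the self-normalised estimator of $(\phi,\pi)=\E_\pi\phi$ is
\[
(\phi,\pi^N_\theta)=\sum_iW_\theta(x^{(i)})\phi(x^{(i)})\Big/\sum_iW_\theta(x^{(i)}).
\]
Its error is controlled by $\rho(q_\theta)=\int\pi^2/q_\theta$, which is one plus the $\chi^2$-divergence.

\begin{lemma}[{\cite[Theorem 2.1]{Agapiou}}]\label{lem:mse}
For bounded $\phi$, $\ \E|(\phi,\pi)-(\phi,\pi^N_\theta)|^2\le4\|\phi\|_\infty^2\,\rho(q_\theta)/N$.
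\end{lemma}

OAIS therefore minimises $R(\theta)=Z^2\rho(q_\theta)$. Iteration $k\ge1$ draws $N$ particles from $q_{k-1}=q_{\theta_{k-1}}$ and forms the gradient estimator of \cite{RB,AM},
\begin{equation}\label{eq:grad}
g_k=-\frac1N\sum_{i=1}^NW_{\theta_{k-1}}(x_k^{(i)})^2\,\nabla_\theta\log q_{\theta_{k-1}}(x_k^{(i)}).
\end{equation}
AdaOAIS passes $g_k$ to Adam or to diagonal AdaGrad. A run of $T$ iterations costs $NT$ target evaluations.

\section{AdaOAIS with Degenerate Weights}
We use the standard unconstrained parametrisation $\theta=(\mu,s)$ of $q_\theta=\cN(\mu,\Sigma)$, with $\Sigma=\diag(e^{2s})$. A particle is $x=\mu+e^s\xi$ with $\xi\sim\cN(0,I)$, and
\[
\nabla_s\log q_\theta(x)=Y:=\xi^2-1 .
\]
The entries of $Y$ are centred, but their signs have mean $-c_0$, where
\[
c_0=2\Pb(|\xi_1|<1)-1=0.365\ldots
\]
From now on $g_k$ is the $s$-component of \eqref{eq:grad}. The mean may be updated by \emph{any} non-anticipating rule. The regulariser $\varepsilon\ge0$ and the learning rates $t_1\ge t_2\ge\dots>0$ are deterministic, and may depend on $d$, $N$, $T$ and the target. Both optimisers take the form
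\begin{equation}\label{eq:update}
s_k=s_{k-1}+a_k\Delta_k,\qquad
\Delta_k=\frac{\sum_{l\le k}\lambda^{k-l}G_l}{D_k},\qquad
D_k=\Big(\sum_{l\le k}G_l^2\Big)^{1/2}+\varepsilon_k,\qquad
G_k=\sum_iw_k^{(i)}Y_k^{(i)} .
\end{equation}

\noindent\textbf{Adam OAIS.} Fix $0\le\beta_1<\sqrt{\beta_2}<1$ and put $n_k=(1-\beta_2^k)/(1-\beta_2)$. Bias-corrected Adam subtracts $t_k\hat m_k/(\sqrt{\hat v_k}+\varepsilon)$, where $\hat m_k=\frac{1-\beta_1}{1-\beta_1^k}\sum_{l\le k}\beta_1^{k-l}g_l$ and $\hat v_k=n_k^{-1}\sum_{l\le k}\beta_2^{k-l}g_l^2$. This is \eqref{eq:update} with
\[
w_k^{(i)}=\frac{W_{\theta_{k-1}}(x_k^{(i)})^2}{N\beta_2^{k/2}},\qquad
\lambda=\frac{\beta_1}{\sqrt{\beta_2}},\qquad
a_k=t_k\sqrt{n_k}\,\frac{1-\beta_1}{1-\beta_1^k},\qquad
\varepsilon_k=\frac{\varepsilon\sqrt{n_k}}{\beta_2^{k/2}} .
\]

\noindent\textbf{AdaGrad OAIS.} Take $w_k^{(i)}=W_{\theta_{k-1}}(x_k^{(i)})^2/N$, $\lambda=0$ (with $0^0=1$), $a_k=t_k$ and $\varepsilon_k=\varepsilon$.

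In both cases $a_1=t_1$, and there is a $\kappa\ge1$ depending only on $\beta_2$ such that
\begin{equation}\label{eq:kappa}
a_k\le\kappa a_l\quad(l\le k),\qquad \varepsilon_k\le\varepsilon_{k+1}\le\kappa\varepsilon_k .
\end{equation}

\noindent\textbf{Degeneracy.} Call a real random variable \emph{$(\gamma,\eta)$-flat} if it has a density $f$ with
\[
f(t)\le\gamma\Big(\int_t^\infty f+\eta\Big)\quad\text{for almost every }t .
\]
Shifts and mixtures preserve flatness. We call $\theta$ \emph{$(\gamma,\eta)$-degenerate} if, for each $j$, the variable $\log W_\theta(\mu+e^s\xi)^2$ is $(\gamma,\eta)$-flat conditionally on $\xi_j$. Informally, among fewer than $1/\eta$ particles the largest log-weights are then separated by gaps of order at least $1/\gamma$.\\

\noindent\textbf{The sign walk.} Let $w_k^\star=\max_iw_k^{(i)}$, let $Y_k^\star$ belong to the maximising particle, and put $\sigma_k=\sign Y_k^\star$. Set
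\[
D_k^-=\Big(\sum_{l<k}G_l^2\Big)^{1/2}+\varepsilon_k,\qquad u_k=\av{D_k^-}.
\]
Iteration $k$ is a \emph{record} if $w_k^\star>u_k$, that is, if one particle outweighs the optimiser's memory. Let $l(k)$ be the last record up to time $k$, and define
\[
A_n=\sum_{k\le n}a_k\lambda^{k-l(k)},\qquad y_n^\star=\sum_{k\le n}a_k\lambda^{k-l(k)}\sigma_{l(k)} .
\]
Terms before the first record are zero. Thus $A_n$ is a non-decreasing scalar clock, and $y_n^\star$ is $A_n$ times a convex combination of the sign vectors of individual particles.

\section{Divergence and Convergence Rates}
The first of our two assumptions is used for the lower bound. It says that the initial proposal is too narrow in a fixed share of the coordinates, or that its scales are wrong by different factors in two such shares.

\begin{assumption}\label{ass:cold}
$\Pi=e^{-V}$ with $V\in C^2$. Put $H(x)=\Sigma_0^{1/2}\nabla^2V(x)\Sigma_0^{1/2}$, and write $H_{\cS}$ for its principal submatrices. For some $\nu>0$ and $0<L_1<L_2$, there is an index set $\cS_1$ of size at least $\nu d$ with $H_{\cS_1}\preceq L_1I$ everywhere. If $L_1\ge1$, there is also an index set $\cS_2$ of size at least $\nu d$ with $H_{\cS_2}\succeq L_2I$ everywhere.
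\end{assumption}

For the upper bound, let $\cQ$ be either all Gaussians or all diagonal Gaussians. These families have $d_\theta=d(d+3)/2$ and $d_\theta=2d$ parameters, respectively.

\begin{assumption}\label{ass:pert}
For some $B$ and some $q^\circ=\cN(\mu_\circ,\Sigma_\circ)\in\cQ$, the function $b=\log(\pi/q^\circ)$ satisfies $b\ge-B$ and $|b(x)-b(x')|\le B(1+\|\Sigma_\circ^{-1/2}(x-x')\|)$ for all $x,x'$.
\end{assumption}

This covers bounded perturbations of a Gaussian log-density and finite Gaussian mixtures with a common covariance. Our first result needs neither assumption.

\begin{theorem}[Target-independent shrinkage]\label{thm:path}
Fix the optimiser and $\delta\in(0,1)$. There are $\gamma\in(0,\delta/8]$, $c>0$ and $d_0$, depending only on $\delta,\beta_1,\beta_2$, such that the following holds for every target and every $d\ge d_0$. Let $\eta>0$ and $NT\le\min(1/\eta,e^{cd})$. Let $\tau$ be the first $k\ge0$ at which $\theta_k$ is not $(\gamma,\eta)$-degenerate. With probability at least $1-\delta$, for all $k\le\min(T,\tau)$,
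\begin{equation}\label{eq:path}
\av{|s_k-s_0-y_k^\star|}\le\delta(t_1+A_k)
\end{equation}
and
\begin{equation}\label{eq:det}
\Big|\frac1{2d}\log\frac{\det\Sigma_k}{\det\Sigma_0}+c_0A_k\Big|\le2\delta(t_1+A_k).
\end{equation}
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:path}.\end{proof}

The target decides when records occur and which particle sets them. However, among $e^{cd}$ particles, every one has about $68\%$ negative signs. The target can therefore change the speed of the clock, but it cannot stop the volume from falling as the clock advances. In particular, a proposal that is too narrow is not widened.

\begin{theorem}[Exponential lower bound]\label{thm:fail}
Fix the optimiser, $\delta\in(0,1)$ and $\bar t>0$. Suppose that either
\begin{itemize}
\item[(a)] Assumption~\ref{ass:cold} holds and $t_1\le\bar t$, or
\item[(b)] $q_0=\pi$, $\varepsilon=0$ and $t_1=\bar t$.
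\end{itemize}
There are $c>0$ and $d_0$, depending only on $\delta,\bar t,\beta_1,\beta_2$ and, in case (a), $\nu,L_1,L_2$, with the following property. If $d\ge d_0$ and $NT\le e^{cd}$, then with probability at least $1-\delta$:
\begin{itemize}
\item[(i)] For every $1\le k\le T$ there is a set $\mathcal B_k$, determined by $q_k$ and $\pi$, with
\[
\pi(\mathcal B_k)\ge1-\delta,\qquad q_k(\mathcal B_k)\le e^{-2cd}.
\]
In particular, $\min_{1\le k\le T}\rho(q_k)\ge(1-\delta)^2e^{2cd}$.
\item[(ii)] If the optimiser is Adam with $\varepsilon=0$ and $t_k\equiv\alpha$, and if $T\ge d/(c\alpha)$, then
\[
\max_{k\le T}\KL(q_k\|\pi)\ge\sqrt{c\,\alpha\,d\,T}.
\]
\end{itemize}
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:fail}.\end{proof}

Part (i) is a failure of the estimator itself. With conditional probability at least $1-e^{-cd}$, no particle drawn from $q_k$ falls in $\mathcal B_k$, so the sampler assigns probability zero to a set of target mass at least $1-\delta$. In case (a) this holds for arbitrarily small learning rates, and even when an oracle supplies the mean.

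We now use the same squared weights with a single normaliser, which depends on the weights alone. Let $\bar w_k^{(i)}\propto W_{\theta_{k-1}}(x_k^{(i)})^2$ sum to one. Let $q_k$ be the member of $\cQ$ whose sufficient statistics have the same expectations as under
\begin{equation}\label{eq:mm}
(1-\alpha)\,q_{k-1}+\alpha\sum_i\bar w_k^{(i)}\delta_{x_k^{(i)}} .
\end{equation}
This is the order-two, unregularised update of \cite{GCE}. It is a self-normalised natural-gradient step on $\log R$.

\begin{theorem}[Polynomial upper bound]\label{thm:fix}
Let Assumption~\ref{ass:pert} hold and put $\rho^\star=\inf_{q\in\cQ}\rho(q)$. There are $C,c>0$ depending only on $B$ such that, for all $q_0\in\cQ$, $\alpha\in(0,1/2]$ and $N,T\ge1$, the iterates of \eqref{eq:mm} satisfy
\[
\frac1T\sum_{k=0}^{T-1}\E\min\Big\{1,\log\frac{\rho(q_k)}{\rho^\star}\Big\}\le
C\Big(\frac{1+\KL(q_0\|q^\circ)}{\alpha T}+Nd_\theta\alpha+N^{-c}\Big).
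\]
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:fix}.\end{proof}

Fix $B$ and $\delta$, and take $N$ to be a large constant and $\alpha$ a small multiple of $1/d_\theta$. After $O(d_\theta(1+\KL(q_0\|q^\circ)))$ evaluations, a uniformly chosen iterate has $\rho(q_k)\le(1+\delta)\rho^\star$ with probability at least $1-\delta$. Lemma~\ref{lem:mse} then applies with nearly the best constant available in the family. No projection is used, and $\rho(q_0)$ may be infinite.

\section{A Worked Example}
Let $\pi$ be a diagonal Gaussian with half of its variances equal to $1$ and the other half equal to $2$. Start from $\Sigma_0=40I$, as in the first experiment of \cite{PA}, with the mean at distance $O(\sqrt d)$ from the true mean. The target belongs to the proposal family, so $\rho^\star=1$.

Assumption~\ref{ass:cold} holds with $\nu=1/2$, $L_1=20$ and $L_2=40$. Hence Adam OAIS and AdaGrad OAIS need $e^{\Omega(d)}$ evaluations. This remains true if the mean is held at its correct value, in which case the problem is convex in $s$. Since $\rho(q_0)=e^{O(d)}$, an exponential budget already suffices with no adaptation at all.

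Assumption~\ref{ass:pert} holds with $B=0$, and $\KL(q_0\|\pi)=O(d)$. Hence the update \eqref{eq:mm} reaches $\rho\le1+\delta$ in $O(d^2)$ evaluations.

\section{Conclusion}
Coordinatewise normalisation bounds the steps of OAIS, but under degenerate weights it replaces the centred score by its sign, which is not centred. The resulting shrinkage keeps the weights degenerate for exponentially long. Our lower bound concerns diagonal proposals in the log-scale parametrisation with the estimator \eqref{eq:grad}. Theorem~\ref{thm:path} holds with the same proof for $\Sigma=L\diag(e^{2s})L^\top$, with $L$ unit triangular and adapted by any rule, since the score in $s$ is unchanged. We have not extended Theorem~\ref{thm:fail} to that family, to other parametrisations, or to estimators with control variates. The constants are not optimised, and we do not identify the dimension at which the effect appears in practice.

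\appendices
\section{Proof of Theorem \ref{thm:path}}\label{app:path}
Records may be very rare, so each error must be bounded relative to the probability of a record. The following lemma provides bounds of this kind.

\begin{lemma}\label{lem:flat}
Let $z_1,\dots,z_N$ be i.i.d., with $\log z_1$ $(\gamma,\eta)$-flat and $\gamma\le1/2$. Put $z^\star=\max_iz_i$ and $\omega=\sum_iz_i$. For $u\ge0$, let $\bar p=\Pb(z^\star>u)+N\eta$. Then
\[
\text{(a) }\E[\omega;z^\star\le u]\le2\gamma u\bar p,\qquad
\text{(b) }\E[\omega/z^\star-1;z^\star>u]\le2\gamma\bar p,\qquad
\text{(c) }\E[u/z^\star;z^\star>u]\le\gamma\bar p .
\]
\end{lemma}
\begin{proof}
Let $F$ be the distribution function of $z_1$ and $\bar F=1-F$. Flatness gives $\bar F(ve^{-t})+\eta\le e^{\gamma t}(\bar F(v)+\eta)$ for $t\ge0$. Hence
\[
\E[z_1;z_1\le v]\le\gamma v(\bar F(v)+\eta)\int_0^\infty e^{-(1-\gamma)t}\,dt\le2\gamma v(\bar F(v)+\eta).
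\]
Take $v=u$, multiply by $NF(u)^{N-1}$ and use $NF(u)^{N-1}\bar F(u)\le\Pb(z^\star>u)$ to get (a). The same display bounds the left side of (b) by
\[
2\gamma\int_{(u,\infty)}N(N-1)F^{N-2}(\bar F+\eta)\,dF .
\]
In this integral, the term with $\bar F$ is the probability that the second largest $z_i$ exceeds $u$, and the other term is at most $N\eta$. Finally, $\log z^\star$ has density at most $\gamma\bar p$ on $(\log u,\infty)$, which gives (c).
\end{proof}

\noindent\textbf{Setup.} Let $\gamma\le\delta/8$ be small, $K=\gamma^{-1/2}$ and $h=\gamma^{1/4}$. In Steps 1--4 the constant $C$ is absolute. Call a particle \emph{regular} if
\[
\av{|Y|}\le2,\qquad \Big\langle\log^+\frac1{K|Y|}\Big\rangle\le\frac2K,\qquad |\av{\sign Y}+c_0|\le\delta .
\]
We have $\E|Y_1|\le\sqrt2$, and $\Pb(|Y_1|<y)\le y$ for $y\le1/2$, so the second average has mean at most $1/K$. By Chernoff's bound a particle is irregular with probability at most $3e^{-2cd}$, where $c=c(\gamma,\delta)>0$. For large $d$, a given batch thus contains an irregular particle with probability at most $\min(h,\delta/4)/T$.

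Let $I_k$ be the indicator of a record, and put
\[
M_n=\sum_{k\le n}I_k,\qquad \bar p_k=\E_kI_k+\frac1T,\qquad \omega_k=\sum_iw_k^{(i)},\qquad X_k=\frac{G_k}{D_k}.
\]
The one-step error is
\[
e_k=\big\langle|X_k-I_k\sigma_k|+I_kD_k^-/D_k\big\rangle\le3 .
\]
We set $e_k$, and the variables $J_k$ and $U_k$ defined below, to zero if $k>\min(T,\tau)$ or if one of the first $k$ batches contains an irregular particle. In estimating them we may therefore assume regularity and apply Lemma~\ref{lem:flat} conditionally, with $N\eta\le1/T$. We drop the index $k$ where this causes no ambiguity.\\

\noindent\textbf{Step 1: records.} Put $Q_j=D_j^-+\sum_iw^{(i)}|Y_j^{(i)}|-w^\star|Y_j^\star|$. Then
\[
|G_j-w^\star Y_j^\star|\le Q_j,\qquad \big|D_j-w^\star|Y_j^\star|\big|\le Q_j .
\]
Since $|X_j|\le1$ and $D_j^-\le D_j$, both $|X_j-\sigma_j|$ and $D_j^-/D_j$ are at most $2Q_j/(w^\star|Y_j^\star|)$. By regularity, $|Y_j^\star|<1/(3K)$ for at most a fraction $2/K$ of the coordinates, and $\av Q\le u+2(\omega-w^\star)$. So, at a record,
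\[
e_k\le\frac6K+12K\Big(\frac u{w^\star}+2\Big(\frac\omega{w^\star}-1\Big)\Big).
\]
Lemma~\ref{lem:flat}(b) and (c) give $\E_k[e_kI_k]\le Ch\bar p_k$.\\

\noindent\textbf{Step 2: other iterations.} Say that coordinate $j$ \emph{lags} if $D_j^-<u/(12K)$, and \emph{jumps} if $|G_j|\ge D_j^-/2$. Lagging is known before the iteration. Let $J_k$ be the fraction of coordinates that both lag and jump.

The coordinates that do not lag contribute at most $24K\omega/u$ to $\av{|X|}$. By Lemma~\ref{lem:flat}(a), this has conditional expectation at most $48K\gamma\bar p_k$ on $\{I_k=0\}$.

For a lagging $j$, apply Lemma~\ref{lem:flat} to $z_i=w^{(i)}|Y_j^{(i)}|$ with threshold $D_j^-$. Degeneracy makes $\log z_i$ flat. With $p'=\Pb_k(z^\star>D_j^-)$, part (a) gives
\[
\E_k|X_j|\le p'+2\gamma(p'+1/T).
\]
The coordinate jumps if $z^\star>D_j^-$ and $\sum_iz_i\le\frac32z^\star$. Part (b) and Markov's inequality therefore give $\Pb_k(j\text{ jumps})\ge p'-4\gamma(p'+1/T)$. As $\gamma\le1/8$, we get $\E_k|X_j|\le3\Pb_k(j\text{ jumps})+12\gamma/T$. Combining this with Step 1, and allowing for an irregular batch,
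\begin{equation}\label{eq:e}
\E_ke_k\le3\E_kJ_k+Ch\bar p_k .
\end{equation}

\noindent\textbf{Step 3: a potential for lagging coordinates.} Put $\Phi_1=0$ and $\Phi_k=\av{\log^+(u_k/(6KD_k^-))}$ for $k\ge2$. No coordinate lags at $k=1$. Define
\[
U_k=(1-I_k)\log\Big(1+\frac{2\omega_k}{u_k}\Big)+I_k\Big\langle\log^+\frac{\omega_k}{2K|G_k|}\Big\rangle .
\]
We claim that $\Phi_{k+1}\le\Phi_k-J_k/10+U_k$ until the variables are set to zero. The vector $D_{k+1}^-$ is $D_k$ plus a non-negative constant, so $\Phi_{k+1}\le\av{\log^+(\av{D_k}/(6KD_k))}$. Moreover $\av{D_k}\le u_k+2\omega_k$, and each lagging coordinate has potential at least $\log2$.
\begin{itemize}
\item If $I_k=0$, the claim follows from $D_k^2\ge(D_k^-)^2+G_k^2$, since a jump raises the log-denominator by at least $\log(\sqrt5/2)>1/10$.
\item If $I_k=1$, then $\av{D_k}\le3\omega_k$ and $D_k\ge|G_k|$. So $\Phi_{k+1}\le U_k$, while $\Phi_k\ge J_k/10$.
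\end{itemize}
Summing,
\begin{equation}\label{eq:J}
\sum_{k\le n}J_k\le10\sum_{k\le n}U_k\qquad\text{for all }n .
\end{equation}

To estimate $U_k$ we must control cancellation in $G_j$. Condition on the $j$th coordinates of all particles and on all weights except $w^{(i)}$. Particle $i$ sets a record exactly when $w^{(i)}$ exceeds a known level $v$. For $y\le1/2$, the event $|G_j|<yw^{(i)}|Y_j^{(i)}|$ confines $\log w^{(i)}$ to an interval of length $\log\frac{1+y}{1-y}\le3y$. Above $\log v$, the conditional density of $\log w^{(i)}$ is at most $\gamma(\Pb(w^{(i)}>v\mid\cdot)+\eta)$. Summing over $i$,
\begin{equation}\label{eq:ball}
\Pb_k\big(I_k=1,\ |G_j|<yw^\star|Y_j^\star|\big)\le3\gamma y\bar p_k .
\end{equation}
In particular, $D_1>0$ almost surely when $\varepsilon=0$. Now write
\[
\log^+\frac{\omega}{2K|G_j|}\le\log\frac\omega{w^\star}+\log^+\frac1{K|Y_j^\star|}+\log^+\frac{w^\star|Y_j^\star|}{2|G_j|}.
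\]
Use Lemma~\ref{lem:flat}(b), regularity and \eqref{eq:ball} for the three terms, and Lemma~\ref{lem:flat}(a) on $\{I_k=0\}$. Both $\log(1+y)$ and its square are at most $y$, so
\begin{equation}\label{eq:U}
\E_k[U_k+U_k^2]\le Ch\bar p_k .
\end{equation}

\noindent\textbf{Step 4: a bound uniform in time.} Let $\Xi_k=e_k+31U_k-3J_k$ and $P_n=1+\sum_{k\le n}\bar p_k$. By \eqref{eq:e}, \eqref{eq:J} and \eqref{eq:U},
\[
\sum_{k\le n}(e_k+U_k)\le\sum_{k\le n}\Xi_k,\qquad \E_k\Xi_k\le Ch\bar p_k,\qquad \E_k\Xi_k^2\le C(h\bar p_k+\E_kJ_k).
\]
The sequence $P_k$ is predictable and increasing, and $\sum_k\bar p_k/P_k^2\le1$. Summation by parts in \eqref{eq:J} gives $\sum_kJ_k/P_k^2\le10\sum_kU_k/P_k^2$. Hence $\E\sum_k\Xi_k^2/P_k^2\le Ch$.

By Doob's inequality, the martingale $\sum_{k\le n}(\Xi_k-\E_k\Xi_k)/P_k$ stays in $[-h^{1/3},h^{1/3}]$ with probability at least $1-Ch^{1/3}$. On that event, another summation by parts gives $\sum_{k\le n}\Xi_k\le Ch^{1/3}P_n$ for all $n$. Also, $\exp\sum_{k\le n}(\frac12\E_kI_k-I_k)$ is a supermartingale. So, with probability at least $1-\delta/4$, we have $P_n\le2+2M_n+2\log(4/\delta)$ for all $n\le T$.

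Thus, for any prescribed $\delta'\in(0,1)$, we can choose $\gamma$ so that, with probability at least $1-\delta$, all particles are regular and
\begin{equation}\label{eq:sum}
\sum_{k\le n}(e_k+U_k)\le\delta'(1+M_n)\qquad\text{for all }n\le T .
\end{equation}

\noindent\textbf{Step 5: momentum and learning rates.} Work on this event, with $n\le\min(T,\tau)$. Put $\Delta_k^\star=\lambda^{k-l(k)}\sigma_{l(k)}$ (zero before the first record), $\Delta_0=0$, $D_0=0$ and $r_k=D_{k-1}/D_k\in[0,1]^d$. Then $\Delta_k=\lambda r_k\Delta_{k-1}+X_k$ and $\Delta_k^\star=\lambda(1-I_k)\Delta_{k-1}^\star+I_k\sigma_k$, so
\[
\Delta_k-\Delta_k^\star=\lambda r_k(\Delta_{k-1}-\Delta_{k-1}^\star)+\big[\lambda(r_k-1+I_k)\Delta_{k-1}^\star+X_k-I_k\sigma_k\big].
\]
At a record, the bracket has mean absolute entry at most $e_k$. The same holds before the first record. At any other iteration, with $l=l(k)$, \eqref{eq:kappa} gives
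\[
1-r_k\le|X_k|+\varepsilon_k/D_k\le|X_k|+\min(1,\kappa^{k-l}D_l^-/D_l).
\]
The mean absolute entry of the bracket is then at most $2e_k+\lambda^{k-l}\min(1,\kappa^{k-l}e_l)$. Splitting at $k-l=m$, for any integer $m\ge1$,
\[
\sum_{k\le n}\av{|\Delta_k-\Delta_k^\star|}\le\frac1{1-\lambda}\Big[(2+m\kappa^m)\sum_{k\le n}e_k+\frac{\lambda^m}{1-\lambda}M_n\Big].
\]
Choose $m$, and then $\delta'$, so that the right side is at most $\delta(1+M_n)/\kappa$. The sequence $\underline a_k=\min_{l\le k}a_l$ is non-increasing and lies in $[a_k/\kappa,a_k]$. Summation by parts yields
\[
\sum_{k\le n}a_k\av{|\Delta_k-\Delta_k^\star|}\le\delta\Big(a_1+\sum_{k\le n}\underline a_kI_k\Big)\le\delta(t_1+A_n).
\]
This proves \eqref{eq:path}. Regularity gives $|\av{y_n^\star}+c_0A_n|\le\delta A_n$, and \eqref{eq:det} follows.\hfill$\square$

\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}
\begin{lemma}\label{lem:deg}
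For all $\gamma,m,\nu'>0$ there is a $c>0$ such that the following holds for large $d$. Suppose that $\xi\mapsto\log W_\theta(\mu+e^s\xi)^2$ is $C^2$. Suppose also that a fixed principal submatrix of its Hessian, of size at least $\nu'd$, is everywhere $\succeq mI$ or everywhere $\preceq-mI$. Then $\theta$ is $(\gamma,e^{-cd})$-degenerate.
\end{lemma}
\begin{proof}
Condition on $\xi_j$ and on all coordinates outside the submatrix. What remains is a strongly convex or strongly concave function $f$ of $\xi\sim\cN(0,I_n)$, with $n\ge\nu'd-1$. It suffices to show that $f(\xi)$ is flat. Let $\xi^\circ$ be the critical point of $f$ and $\zeta=\xi-\xi^\circ$. For the appropriate sign, the field $v=\pm\zeta/\|\zeta\|^2$ satisfies $v\cdot\nabla f\ge m$. Put
\[
S=\xi\cdot v-\operatorname{div}v=\pm\frac{\xi\cdot\zeta-(n-2)}{\|\zeta\|^2}.
\]
Let $\varphi$ be $0$ up to $t$, be $1$ from $t+t'$, and be linear in between. Gaussian integration by parts is valid because the singularity of $\operatorname{div}v$ is integrable for $n\ge3$. It gives
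\[
\frac m{t'}\Pb(t<f<t+t')\le\E[v\cdot\nabla\varphi(f)]=\E[\varphi(f)S]\le m\gamma\,\Pb(f>t)+\E(|S|-m\gamma)_+ .
\]
It remains to show that the last term is exponentially small, uniformly in $\xi^\circ$.

Put $r=\|\xi^\circ\|$ and fix a small $\epsilon>0$. Outside an event of probability $4e^{-c(\epsilon)n}$, we have $|\|\xi\|^2-n|\le\epsilon n$ and $|\xi\cdot\xi^\circ|\le\epsilon r\sqrt n$. The denominator of $S$ is then at least $(1-2\epsilon)(n+r^2)$, and its numerator is at most $2\epsilon(n+r^2)+2$ in absolute value. So $|S|\le m\gamma$ for small $\epsilon$ and large $n$.

On the exceptional event we use Cauchy--Schwarz. We have $|S|\le\|\xi\|/\|\zeta\|+n/\|\zeta\|^2$. Centred balls have the largest Gaussian measure, so $\E\|\zeta\|^{-4}\le\E\|\xi\|^{-4}\le C/n^2$. Hence $\E S^2\le C$, which completes the proof.
\end{proof}

Write $y_k=s_k-s_0$ and $E=\diag(e^{y_k})$. As a function of $\xi$, $\log W_{\theta_k}$ has Hessian $I-EHE$. We apply Theorem~\ref{thm:path} with a small tolerance $\delta_1\le\delta/2$ and with $\eta=e^{-2cd}$. The constants are chosen in the order $\delta_1,\gamma,c,d_0$.\\

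\noindent\textbf{Degeneracy persists in case (a).} By Hoeffding's inequality and a union bound, we may assume that the sign vector of every particle has average within $\delta_1$ of $-c_0$ on $\cS_1$, and also on $\cS_2$ if $L_1\ge1$.

Choose $y_\circ\le0$ and $\zeta>0$ with $L_1=e^{-2(y_\circ+4\zeta)}$, as follows. If $L_1<1$, take $y_\circ=0$. Otherwise require also that $L_2=e^{-2(y_\circ-4\zeta)}$. The Hessian is $\succeq(1-e^{-2\zeta})I$ on the \emph{narrow} set $\{j\in\cS_1:y_{k,j}\le y_\circ+3\zeta\}$. If $L_1\ge1$, it is $\preceq-(e^{2\zeta}-1)I$ on the \emph{wide} set $\{j\in\cS_2:y_{k,j}\ge y_\circ-3\zeta\}$.

Put $\bar A=12|y_\circ|+1$ and $\phi_0=\zeta/(2\bar A+2\zeta)$. Let $k\le\min(T,\tau)$, and recall that $|y_{k,j}^\star|\le A_k$. For small $\delta_1$ there are three cases.
\begin{itemize}
\item \emph{$A_k\ge\bar A$.} The average of $y_k^\star$ on $\cS_1$ is at most $-A_k/3$, so $y_{k,j}^\star\le-A_k/6$ on at least a fifth of $\cS_1$. By \eqref{eq:path}, at most $12\delta_1(\bar t+1)d$ coordinates have $|y_{k,j}-y_{k,j}^\star|>A_k/12$. Hence at least $\nu d/10$ coordinates of $\cS_1$ have $y_{k,j}\le-A_k/12$, and these are narrow.
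\item \emph{$A_k<\bar A$ and $-c_0A_k\le y_\circ$.} The average of $y_k^\star$ on $\cS_1$ is at most $y_\circ+\zeta$, so $y_{k,j}^\star\le y_\circ+2\zeta$ on at least a fraction $\phi_0$ of $\cS_1$. At most $\delta_1(\bar t+\bar A)d/\zeta$ coordinates have $|y_{k,j}-y_{k,j}^\star|>\zeta$. Hence at least $\phi_0\nu d/2$ coordinates are narrow.
\item \emph{$A_k<\bar A$ and $-c_0A_k>y_\circ$.} This forces $L_1\ge1$. The average of $y_k^\star$ on $\cS_2$ is at least $y_\circ-\zeta$. The same argument shows that at least $\phi_0\nu d/2$ coordinates are wide.
\end{itemize}
In each case Lemma~\ref{lem:deg} shows that $\theta_k$ is $(\gamma,\eta)$-degenerate, if $c$ is small. This excludes $k=\tau$, so $\tau>T$.\\

\noindent\textbf{Degeneracy persists in case (b).} Here $H=I$ and the first batch has equal weights. The entries of $G_1$ are a common multiple of i.i.d.\ variables $\tilde G_j$ distributed as $(\chi^2_N-N)/\sqrt{2N}$. Their density near zero is bounded uniformly in $N$, and $\Pb(\tilde G_j<0)\ge1/2$.

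Repeat Appendix~\ref{app:path} with $\tau$ the first non-degenerate index $k\ge1$, with $\sigma_1=\sign G_1$, and with $U_1=\Phi_2$. Then $I_1=1$, $e_1=J_1=0$, and
\[
U_1\le\log^+\big(\av{|\tilde G|}/\sqrt K\big)+\big\langle\log^+\big(1/(\sqrt K|\tilde G|)\big)\big\rangle .
\]
So $\E[U_1+U_1^2]\le CK^{-1/2}=Ch$, which is \eqref{eq:U}. The rest of the proof of \eqref{eq:sum} and \eqref{eq:path} is unchanged.

Let $\cS_1=\{j:G_{1,j}<0\}$. This set is independent of the later vectors $\xi_k^{(i)}$. With probability tending to one, $|\cS_1|\ge d/3$ and every $\sigma_k$ has average at most $-1/3$ on $\cS_1$. Since $A_k\ge t_1=\bar t$ for $k\ge1$, the argument of the first case above gives $d/30$ coordinates with $y_{k,j}\le-\bar t/12$. Lemma~\ref{lem:deg} again yields $\tau>T$. For this case we put $\nu=1/3$ and $L_1=1$ below.\\

\noindent\textbf{Part (i).} Let $z=\pi/q_k$ and $\mathcal B_k=\{z>1/\eta\}$. Markov's inequality gives $q_k(\mathcal B_k)\le\eta$. Under $q_k$ the variable $\log z$ is $(2\gamma,\eta)$-flat. Lemma~\ref{lem:flat}(a) with $N=1$ gives
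\[
1-\pi(\mathcal B_k)=\E_{q_k}[z;z\le1/\eta]\le8\gamma\le\delta .
\]
By Cauchy--Schwarz, $\rho(q_k)\ge\pi(\mathcal B_k)^2/q_k(\mathcal B_k)$.\\

\noindent\textbf{Part (ii).} Put $\Lambda=\sqrt{c\alpha dT}\ge d$. Here the constants $C$ do not depend on $c$. Call iteration $k$ \emph{heavy} if $\KL(q_{k-1}\|\pi)\ge\Lambda$ or if its first particle has $W/Z\ge e^{-4\Lambda}$. The negative part of $\log(\pi/q)$ has mean at most $\KL(q\|\pi)+1$ under $q$. So each iteration is heavy with conditional probability at least $1/2$. By the inequalities of Azuma and Markov, we may assume that at least $T/4$ iterations are heavy and that all particles have $W/Z\le e^d$.

Suppose that $\KL(q_k\|\pi)<\Lambda$ for all $k\le T$. Iteration $1$ is a record. For $k\ge2$ put $v_k=\log(N\beta_2^{k/2}u_k/Z^2)$. Since $u_k\le2\sum_{l<k}\omega_l$, we have $v_k\le\log(2NT)+2d\le4\Lambda$. If $k$ is not a record, then
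\[
v_{k+1}\le v_k-\tfrac12\log(1/\beta_2)+U_k ,
\]
and $v_k\ge-8\Lambda$ if $k$ is also heavy. A maximal run of non-records therefore contains at most $C(\Lambda+\sum_{\rm run}U_k)$ heavy iterations. By \eqref{eq:sum}, $T/4\le C\Lambda M_T$. Hence
\[
A_T\ge(1-\beta_1)\alpha M_T\ge\frac{\alpha T}{C\Lambda}=\frac{\Lambda}{Ccd}.
\]

Use coordinates scaled by $\Sigma_0^{-1/2}$. The bound $H_{\cS_1}\preceq L_1I$ gives a quadratic lower bound on $\log\pi$ along $\cS_1$ around any point. Integrating it shows that the conditional density of $\pi$ on $\cS_1$, given the other coordinates, never exceeds the peak of $\cN(0,L_1^{-1}I)$. The chain rule for $\KL$ and \eqref{eq:path} now give
\[
\KL(q_T\|\pi)\ge\sum_{j\in\cS_1}\big(-y_{T,j}-\tfrac12\log(eL_1)\big)\ge|\cS_1|(A_T/4-C).
\]
For small $c$ the right side is at least $\nu dA_T/8>\Lambda$, a contradiction.\hfill$\square$

\section{Proof of Theorem \ref{thm:fix}}\label{app:fix}
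After an affine change of variables that preserves $\cQ$, we may take $q^\circ=\cN(0,I)$. The function $b_0(x)=\inf_{x'}\{b(x')+B\|x-x'\|\}$ is $B$-Lipschitz, and $0\le b-b_0\le B$. We use the Gaussian concentration bound $\log\E e^{f-\E f}\le\mathrm{Lip}(f)^2/2$ under $\cN(0,I)$. For a Gaussian $q$, put
\[
\ell=\log(q^\circ/q)+\KL(q\|q^\circ),\qquad\psi(r)=\log\E_qe^{r\ell},\qquad \hat\rho_r=\frac1N\sum_i\Big(\frac{\pi(x^{(i)})}{q(x^{(i)})}\Big)^r,
\]
where the $x^{(i)}$ are i.i.d.\ from $q$. Then $\E_q\ell=0$ and $\psi(1)=\KL(q\|q^\circ)$. By formula \eqref{eq:psi} below, $\psi$ is continuous as a map from $[0,\infty)$ to $[0,\infty]$. The power-mean inequality gives $\log\hat\rho_2\ge\frac2r\log\hat\rho_r$ for $0<r\le2$.

\begin{lemma}\label{lem:ui}
Let $0<r\le2$ and $\psi(r)\le K$. Then (a) $\psi((1+t)r)\le C$, with $t,C>0$ depending only on $K$, and (b) $\E\log\hat\rho_r\ge\log\E\hat\rho_r-CN^{-c}$, with $c,C>0$ depending only on $K$ and $B$. Part (a) holds for any pair of Gaussians $(q,q^\circ)$.
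\end{lemma}
\begin{proof}
In suitable standard Gaussian coordinates for $q$, we have $r\ell=\sum_j[\frac{a_j}2(\xi_j^2-1)+c_j\xi_j]$. Here $a_j=r(1-v_j)$, where the $v_j$ are the eigenvalues of the covariance of $q$. Thus
\begin{equation}\label{eq:psi}
\psi(ur)=\sum_j\Big[-\frac{\log(1-ua_j)+ua_j}2+\frac{u^2c_j^2}{2(1-ua_j)}\Big]
\end{equation}
if every $ua_j<1$, and $\psi(ur)=\infty$ otherwise. All terms are non-negative, so $\psi(r)\le K$ forces $a_j\in[-C,1-2t]$ for some $t\in(0,1/2)$. For $u\in[1,1+t]$, the $j$th term is then comparable to $a_j^2+c_j^2$. This proves (a), and also $\E(r\ell)^2\le C$.

Since $r^2v_j\le C$, the function $rb_0$ is $C$-Lipschitz in $\xi$. Let $y=r\ell+r(b-\E_qb)$, which is $r\log(\pi/q)$ centred. H\"older's inequality gives $\E e^{(1+t/2)y}\le C$. Also $\E y^2\le C$ and $1\le\E e^y\le C$. Put $S=\hat\rho_r/\E\hat\rho_r$. For independent centred $Z_i$ and $1\le p\le2$, we have $\E|\sum_iZ_i|^p\le2\sum_i\E|Z_i|^p$ \cite{vBE}. Hence $\E|S-1|^{1+t/2}\le CN^{-t/2}$.

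On $\{S\ge1/2\}$ we have $\log S\ge-2|S-1|$. The complement has probability at most $CN^{-t/2}$. There we use $\log S\ge N^{-1}\sum_iy(x^{(i)})-\log\E e^y$, whose right side is bounded in $L^2$. Cauchy--Schwarz gives (b).
\end{proof}

From now on constants depend only on $B$. The left side of the theorem is at most $1$, so we may assume that $N$ makes every error term $CN^{-c}$ below at most $1$. Since $\E_{q^\circ}b\le0$, concentration gives $\log\rho(q^\circ)\le2B+2B^2$. Fix $q^\star\in\cQ$ with $\rho(q^\star)\le\min\{\rho(q^\circ),e^{1/N}\rho^\star\}$. For $\bullet\in\{\circ,\star\}$, write
\[
\cK^\bullet(q)=\KL(q\|q^\bullet),\qquad \Gamma^\bullet(q)=\cK^\bullet(q)+\E\sum_i\bar w^{(i)}\log\frac{q^\bullet}q(x^{(i)}),\qquad \mathcal E(q)=\min\Big\{1,\log\frac{\rho(q)}{\rho^\star}\Big\}.
\]

\noindent\textbf{Step 1: one update.} Let $q'$ be the update of $q$. Since $\log(q^\bullet/q)$ is affine in the sufficient statistics,
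\[
\E\cK^\bullet(q')=\cK^\bullet(q)-\alpha\Gamma^\bullet(q)+\E\KL(q'\|q).
\]
The last divergence is convex in the moments of $q'$. It is therefore at most the sum of the divergences of the $N$ one-particle updates. For the full family, a particle with standardised value $\xi$ gives
\[
\tfrac12\big[-d(\alpha+\log(1-\alpha))+\alpha\|\xi\|^2-\log(1+\alpha\|\xi\|^2)\big]\le\tfrac12\alpha^2\big(d+\tfrac12\|\xi\|^4\big),
\]
with mean at most $d_\theta\alpha^2$. For the diagonal family, apply this in each coordinate. Hence
\begin{equation}\label{eq:one}
\E\cK^\bullet(q')\le\cK^\bullet(q)-\alpha\Gamma^\bullet(q)+Nd_\theta\alpha^2 .
\end{equation}

\noindent\textbf{Step 2: if $\cK^\circ(q)\ge K_1:=2B^2+2B+4$, then $\Gamma^\circ(q)\ge1$.} Choose $r\in(0,1]$ with $\psi(r)=K_1$. The Gaussian $\tilde q\propto qe^{r\ell}$ has precision at least $rI$. With $\tilde b=b-\E_{\tilde q}b$, Jensen's inequality and concentration give
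\[
\log\E_qe^{r\ell+r\tilde b}\ge K_1,\qquad \log\E_qe^{r\ell+2\tilde b}\le K_1+2B+2B^2/r .
\]
Write $\ell_i$ and $\tilde b_i$ for the values at $x^{(i)}$, so that $\bar w^{(i)}\propto e^{2\ell_i+2\tilde b_i}$. By Jensen's inequality,
\[
(2-r)\sum_i\bar w^{(i)}\ell_i\ge\log\frac1N\sum_ie^{2\ell_i+2\tilde b_i}-\log\frac1N\sum_ie^{r\ell_i+2\tilde b_i}.
\]
Take expectations. Use the power-mean inequality and Lemma~\ref{lem:ui}(b) for the first term, and Jensen's inequality for the second. This gives
\[
(2-r)\Gamma^\circ(q)\ge\frac2r(K_1-1)-K_1-2B-\frac{2B^2}r\ge\frac{K_1-2-2B-2B^2}r\ge2 .
\]

\noindent\textbf{Step 3: if $\cK^\circ(q)\le K_2$, then $\Gamma^\star(q)\ge\mathcal E(q)-CN^{-c}$.} Here $K_2$ is a constant fixed in Step 4. By Jensen's inequality,
\[
\sum_i\bar w^{(i)}\log\frac{q^\star}q(x^{(i)})\ge\log\hat\rho_2-\log\frac1N\sum_i\frac{\pi^2}{q\,q^\star}(x^{(i)}).
\]
The last average has mean $\rho(q^\star)$. So $\Gamma^\star(q)\ge\E\log\hat\rho_2-\log\rho^\star-1/N$.

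Let $K_3=2K_2+4B+2B^2+2$. If $\psi(2)\le K_3$, Lemma~\ref{lem:ui}(b) gives $\E\log\hat\rho_2\ge\log\rho(q)-CN^{-c}$. Otherwise choose $r\in(1,2)$ with $\psi(r)=K_3$. Since $b\ge-B$,
\[
\log\E\hat\rho_r\ge K_3-2K_2-2B\ge\log\rho^\star+2 .
\]
Lemma~\ref{lem:ui}(b) and the power-mean inequality then give $\E\log\hat\rho_2\ge\log\rho^\star+1$. The claim holds in both cases.\\

\noindent\textbf{Step 4: joining the two regimes.} Since $q^\circ\le e^B\pi$, we have $\int(q^\circ)^2/q^\star\le C$, and so $\KL(q^\circ\|q^\star)\le C$. Lemma~\ref{lem:ui}(a) for the pair $(q^\circ,q^\star)$ gives $\int(q^\star)^{1+t}/(q^\circ)^t\le C$. Apply the entropy inequality $\E_qf\le\KL(q\|q^\bullet)+\log\E_{q^\bullet}e^f$ with $f=\log(q^\circ/q^\star)$ and $\bullet=\circ$, and then with $f=t\log(q^\star/q^\circ)$ and $\bullet=\star$. For some $C_0\ge1$ we obtain
\[
\cK^\star\le C_0(1+\cK^\circ),\qquad\cK^\circ\le C_0(1+\cK^\star).
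\]
Put $C_1=2C_0^2(1+K_1)$, $K_2=C_1+2C_0$ and
\[
\mathcal L=\min\{2C_0\cK^\star,\ \cK^\circ+C_1\}.
\]
If the first entry attains the minimum at $q$, then $\cK^\circ(q)\le K_2$ and Step 3 applies. Otherwise $\cK^\circ(q)>K_1$ and Step 2 applies. Bound $\mathcal L(q')$ by the entry that attains the minimum at $q$, and use \eqref{eq:one}:
\[
\E\mathcal L(q')\le\mathcal L(q)-\alpha\mathcal E(q)+C(\alpha N^{-c}+Nd_\theta\alpha^2).
\]
Sum over the $T$ iterations, and use $\mathcal L\ge0$ and $\mathcal L(q_0)\le\KL(q_0\|q^\circ)+C_1$.\hfill$\square$

\end{document}
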